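\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\hmb}{\hat{\mathbf{m}}}
\newcommand{\hMb}{\hat{\mathbf{M}}}
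\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hbbeta}{\hat{\bm{\beta}}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hbSigma}{\hat{\bm{\Sigma}}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bLambda}{\bm{\Lambda}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A Short Proof for Debiased Inference on High Dimensional Gaussian Graphical Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian graphical regression lets the precision matrix of $p$ responses depend linearly on $q$ covariates. Meng, Zhang and Li showed that the multi-task sparse group lasso for this model can be debiased one node at a time, and that the debiased coordinates are asymptotically normal. We give a short, self-contained proof of their theorem, for the same estimator and tuning parameters. As in their work, the conditional mean is known, the covariates are centered and bounded, and the covariance of the covariates and the conditional covariance of the responses have eigenvalues bounded above and below. The proof uses one Chernoff bound for Gaussian quadratic forms and one deterministic thresholding inequality. The dependence among the nodes enters through a single variance calculation. With $s_e$ nonzero coefficients and $n$ observations, the only growth condition is $s_e\log(pq)=o(\sqrt n)$. The original bounds on the degree of the graph and on the size of candidate models are not needed.
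\end{abstract}

\noindent{\it Keywords:} debiased inference, Gaussian quadratic forms, graphical model with covariates, multi-task learning, sparse group lasso.

\section{Introduction}
\label{sec:intro}

Gaussian graphical regressions describe how a conditional independence graph changes with the covariates of a subject \citep{zhang2023}. Each of $p$ responses is regressed on the other responses and on their products with $q$ covariates. \citet{zhang2024} fitted these $p$ regressions together, with a sparse group lasso penalty whose groups run across the nodes. \citet{meng2024} then supplied a method of inference. Their segmentally adjusted graphical regression (SAGE) estimator corrects the joint fit node by node, in the manner of the debiased lasso \citep{zhangzhang2014,vandegeer2014,javanmard2014} and the debiased sparse group lasso \citep{cai2022}. Their Theorem~1 writes the scaled error of this estimator as a conditionally Gaussian vector plus a remainder of order $s_e\log(pq)/\sqrt n$, where $s_e$ counts the nonzero coefficients.

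Three features make the theorem harder than its counterpart for the lasso. The errors of the $p$ regressions are dependent, and the response of each regression appears in the design of all the others. The element-wise penalty can be of smaller order than $\sqrt{\log(pq)/n}$, so it need not dominate the largest coordinate of the score. Finally, the rows of the design are not uniformly sub-Gaussian, so the usual proof that the debiasing program is feasible does not apply.

Earlier work treats these features with separate tools. \citet{zhang2023} control the stochastic term by combining a bound over candidate supports with a second bound from the Karush--Kuhn--Tucker conditions, and for this they limit the size of candidate models. \citet{zhang2024} add a tail inequality for correlated variables, proved by vertex coloring, and assume a graph of bounded degree. \citet{meng2024} keep both conditions. As their main text explains, they also redo the error analysis under weaker sparsity, develop probability bounds for the design, and use a further concentration tool to bound the variance from below.

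Our proof rests on three observations. First, a linear functional of the score of \emph{all} $p$ regressions is an average of $n$ independent quadratic forms in conditionally Gaussian vectors. The variance of such a form is bounded by a Frobenius norm, whatever the graph. Second, it is enough to bound the score on supports as sparse as the true one, because a thresholding argument of a few lines extends the bound to every direction. We therefore never examine the support of the estimator or its optimality conditions. Third, feasibility asks only for a suitable vector of $n$ weights, and we are free to truncate the natural weights. After truncation, a second moment suffices. The score, the sample covariance and the feasibility of the program are then three applications of one elementary inequality.

Several ingredients are borrowed. The debiasing identity and the lower bound on the variance follow \citet{javanmard2014}, and the use of the soft-thresholded constraint follows \citet{cai2022}. The cone argument is that of \citet{bickel2009}, with the restricted eigenvalue obtained from an entrywise bound as in \citet{vandegeer2009}. Our Chernoff bound starts from the chi-square calculation familiar from \citet{laurent2000}. Debiasing is viewed as a choice of weights in \citet{athey2018}, and truncation at the level we use is standard in robust estimation \citep{catoni2012,fan2021}. \citet{voltarelli2026} treat heavy-tailed designs for a single lasso regression by self-normalization, with a wider tolerance in the debiasing program.

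Closest to our second observation is the work of \citet{li2023}. Following \citet{bellec2018}, they bound the noise of the sparse group lasso by a penalty term and a Euclidean term, starting from maxima over doubly sparse supports. They use sorted norms and Gaussian concentration for a fixed design, whereas here conditioning on all the designs leaves no randomness. Lemma~\ref{lem:threshold} is a deterministic inequality in the same spirit. Its thresholding by elements and then by groups also resembles the analysis of \citet{zhangli2023iht}.

Section~\ref{sec:pre} sets up the model and the multi-task estimator. Section~\ref{sec:main} states the theorem and compares it with the original statement, and Section~\ref{sec:conclusions} concludes. The complete proof is in the supplement, Sections~\ref{sec:lemmas} and~\ref{sec:proof} below. It uses no lemma from the papers cited above.

\section{The Preamble}
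\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product and $\eb_l$ for a standard basis vector. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$ are the Frobenius norm, the operator norm and the largest absolute entry. The vector $\ab_T$ agrees with $\ab$ on the index set $T$ and is zero elsewhere. If $\ab$ is divided into groups $\ab_{(0)},\dots,\ab_{(q)}$, then $\|\ab\|_{1,2}=\sum_{h=0}^q\|\ab_{(h)}\|_2$ and $\|\ab\|_{\infty,2}=\max_{0\le h\le q}\|\ab_{(h)}\|_2$. Throughout, $p\ge2$, $q\ge1$ and $d=(p-1)(q+1)$.

\subsection{Gaussian graphical regression}

Let $\ub=(u_1,\dots,u_q)^\top$ be the covariates and put $u_0=1$. As in \citet{meng2024}, the conditional mean of the responses is known. Subtracting it leaves a vector $\zb\in\RR^p$ with
\[
\zb\mid\ub\sim\cN_p(\mathbf 0,\bSigma(\ub)),\qquad
\bOmega(\ub)=\bSigma(\ub)^{-1}=\sum_{h=0}^q\mathbf B_hu_h .
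\]
The matrices $\mathbf B_h$ are symmetric, and the diagonal entries $\sigma^{jj}=\Omega(\ub)_{jj}$ do not depend on $\ub$. Let $\bLambda=\diag(\sigma^{11},\dots,\sigma^{pp})$ and $\beta_{jkh}=-(\mathbf B_h)_{jk}/\sigma^{jj}$ for $k\ne j$. Then
\begin{equation}
\label{eq:model}
z_j=\sum_{k\ne j}\sum_{h=0}^q\beta_{jkh}u_hz_k+\varepsilon_j,
\qquad \beps=(\varepsilon_1,\dots,\varepsilon_p)^\top=\bLambda^{-1}\bOmega(\ub)\zb .
\end{equation}
Since $\EE(\beps\zb^\top\mid\ub)=\bLambda^{-1}$ is diagonal, $\varepsilon_j$ has law $\cN(0,1/\sigma^{jj})$ given $\ub$ and $(z_k)_{k\ne j}$.

\subsection{The multi-task estimator}

We observe $n$ independent copies $(\ub^{(i)},\zb^{(i)})$ of $(\ub,\zb)$. Let $\zb_j,\ub_h,\beps_j\in\RR^n$ collect the copies of $z_j,u_h,\varepsilon_j$. Let $\Wb_j\in\RR^{n\times d}$ have the columns $\ub_h\odot\zb_k$, for $k\ne j$ and $0\le h\le q$, and let $\bbeta_j=(\beta_{jkh})_{k,h}\in\RR^d$. By \eqref{eq:model},
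\begin{equation}
\label{eq:regression}
\zb_j=\Wb_j\bbeta_j+\beps_j,\qquad \beps_j\mid\Wb_j\sim\cN(\mathbf 0,\Ib_n/\sigma^{jj}).
\end{equation}
Stack the $\bbeta_j$ into $\bbeta\in\RR^{pd}$. In both $\RR^d$ and $\RR^{pd}$, group $h$ consists of the coordinates with covariate index $h$. The multi-task estimator is any
\begin{equation}
\label{eq:estimator}
\hbbeta\in\argmin_{\bb\in\RR^{pd}}\ \frac1{2n}\sum_{j=1}^p\|\zb_j-\Wb_j\bb_j\|_2^2+\lambda_e\|\bb\|_1+\lambda_g\sum_{h=1}^q\|\bb_{(h)}\|_2 .
\end{equation}
Group $0$ carries no group penalty. For integers $1\le s_g\le\min(s_e,q+1)$, we call $\bbeta$ \emph{$(s_e,s_g)$-sparse} if it has at most $s_e$ nonzero entries and at most $s_g$ of $\bbeta_{(1)},\dots,\bbeta_{(q)}$ are nonzero. This also covers the convention in which $s_g$ counts group $0$.

\section{Segmentally Debiased Multi-task Graphical Regression}
\label{sec:main}

Put $\hbSigma_j=\Wb_j^\top\Wb_j/n$ and $\bSigma_j=\EE\hbSigma_j$. Write $\hbSigma_j=\Vb_j\Db_j\Vb_j^\top$, where $\Db_j$ is the diagonal matrix of nonzero eigenvalues and $\Vb_j$ has orthonormal columns. Let $H_\alpha(x)=\sign(x)(|x|-\alpha)_+$ act entrywise. For $l\in[d]$, the projected program of \citet{meng2024} is
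\begin{equation}
\label{eq:program}
\hat\btheta_{jl}=\argmin_{\btheta}\ \btheta^\top\Db_j\btheta
\quad\text{subject to}\quad
\|H_\alpha(\Vb_j\Db_j\btheta-\eb_l)\|_{\infty,2}\le\gamma .
\end{equation}
The constraint set is closed and convex, so there is a unique solution when it is nonempty. Set $\hmb_{jl}=\Vb_j\hat\btheta_{jl}$ in that case, and $\hmb_{jl}=\mathbf 0$ otherwise. The matrix $\hMb_j=[\hmb_{j1},\dots,\hmb_{jd}]$ is a function of $\Wb_j$, and the SAGE estimator is
\begin{equation}
\label{eq:sage}
\hbbeta_j^u=\hbbeta_j+\frac1n\hMb_j^\top\Wb_j^\top(\zb_j-\Wb_j\hbbeta_j).
\end{equation}
The model may change with $n$, but the constants $\phi_0,\phi_1,\phi_2>0$ and $M\ge1$ below may not.

\begin{assumption}
\label{as:1}
$\EE\ub=\mathbf 0$, the eigenvalues of $\Cov(\ub)$ lie in $[1/\phi_0,\phi_0]$, and $|u_h|\le M$ for all $h$.
\end{assumption}

\begin{assumption}
\label{as:2}
Almost surely, the eigenvalues of $\bSigma(\ub)$ lie in $[\phi_1,\phi_2]$.
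\end{assumption}

\begin{assumption}
\label{as:3}
$s_e\log(pq)=o(\sqrt n)$.
\end{assumption}

The first two assumptions are those of \citet{meng2024}. They state the second for $\Cov(\zb^{(i)})$, in the notation of \citet[Section~4]{zhang2023}, where this symbol is defined to be $\bSigma(\ub^{(i)})$. Section~\ref{sec:remark} shows that the unconditional covariance could not take its place. Assumption~\ref{as:3} is weaker than their third assumption, which asks for $s_e\log(pq)=o(\sqrt n/\log n)$ and for a bounded number of nonzero entries in each column of $\bOmega(\ub)$.

\begin{theorem}
\label{thm:main}
Let $\bbeta$ be $(s_e,s_g)$-sparse and let Assumptions~\ref{as:1} and~\ref{as:2} hold. Take
\begin{align*}
\lambda_e&=C_\lambda\sqrt{\frac{2s_e\log(ep)+s_g\log(eq/s_g)}{ns_e}},&
\lambda_g&=\sqrt{\frac{s_e}{s_g}}\,\lambda_e,\\
\alpha&=C_\alpha\sqrt{\frac{\log(pq)}n},&
\gamma&=\sqrt{\frac{s_e}{s_g}}\,\alpha,
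\end{align*}
with any constants $C_\lambda,C_\alpha\ge C_0$, where $C_0$ depends only on $\phi_0,\phi_1,\phi_2,M$. Then, for every $j\in[p]$,
\[
\sqrt n(\hbbeta_j^u-\bbeta_j)=\bDelta_j+w_j,\qquad
w_j\mid\Wb_j\sim\cN\Big(\mathbf 0,\frac1{\sigma^{jj}}\hMb_j^\top\hbSigma_j\hMb_j\Big),
\]
and the following hold, with $c,C>0$ depending only on $\phi_0,\phi_1,\phi_2,M,C_\lambda,C_\alpha$.
\begin{enumerate}
\item[(i)] If $s_e^2\log(pq)\le cn$, then with probability at least $1-18/(pq)$ all the programs \eqref{eq:program} are feasible and
\[
\max_{j\in[p]}\|\bDelta_j\|_\infty\le\frac{Cs_e(\log p+\log q)}{\sqrt n}.
\]
\item[(ii)] Under Assumption~\ref{as:3}, for any $j\in[p]$ and $l\in[d]$, which may depend on $n$,
\[
\frac{\sqrt{n\sigma^{jj}}\,\big((\hbbeta_j^u)_l-(\bbeta_j)_l\big)}{\sqrt{\hmb_{jl}^\top\hbSigma_j\hmb_{jl}}}\stackrel{d}{\to}\cN(0,1).
\]
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{meng2024}, where one generic letter $C$ stands for $C_\lambda$, $C_\alpha$ and $C$. Indeed, Assumption~\ref{as:3} implies the condition in (i) for all large $n$, and
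\[
\frac{18}{pq}\le18e^2\exp\Big(-\frac{s_e\log(ep)+s_g\log(eq/s_g)}{s_e}\Big),
\]
so their probability bound holds with $C_1=18e^2$ and $C_2=1$. When $\sigma^{jj}$ does not change with $n$, (ii) is their limit $\cN(0,1/\sigma^{jj})$ after rescaling. Their condition on the size $s_\lambda$ of candidate models is absent. All we use about $\hbbeta$ is that its objective value in \eqref{eq:estimator} is at most that of $\bbeta$. The theorem is therefore also true if the minimization is restricted to vectors with at most $s_\lambda\ge s_e$ nonzero entries.

Multiplying the decomposition by a matrix gives their result on linear contrasts.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(i), let $\Ab$ be a fixed matrix with $d$ columns and largest absolute row sum $\|\Ab\|_\infty$. Then $\sqrt n\Ab(\hbbeta_j^u-\bbeta_j)=\Ab\bDelta_j+\Ab w_j$, where $\Ab w_j\mid\Wb_j\sim\cN(\mathbf 0,\Ab\hMb_j^\top\hbSigma_j\hMb_j\Ab^\top/\sigma^{jj})$, and $\|\Ab\bDelta_j\|_\infty\le C\|\Ab\|_\infty s_e\log(pq)/\sqrt n$ with probability at least $1-18/(pq)$.
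\end{corollary}

\section{Conclusions and Discussions}
\label{sec:conclusions}

Under Assumptions~\ref{as:1}--\ref{as:3}, the SAGE estimator can be analyzed in much the same way as the debiased lasso. The simplification comes from summing over the nodes within each subject before applying a tail bound. Subjects are independent, and each contributes one Gaussian quadratic form, so the shape of the graph plays no part. Like the original theorem, ours assumes a known conditional mean, and its tuning parameters depend on $s_e$ and $s_g$. We have not considered an estimated mean, data-driven tuning, or the joint limit of estimates at different nodes.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Technical Lemmas}
\label{sec:lemmas}

Assumptions~\ref{as:1} and~\ref{as:2} are in force in this section and the next. Put
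\[
L=\log(pq),\qquad \psi=s_e\log(ep)+s_g\log(eq/s_g),\qquad \kappa=\phi_1/\phi_0,\qquad B=M^2\phi_2 .
\]
Then $L\le\psi\le s_e\log(e^2pq)\le4s_eL$. For the first inequality, note that $x\log(eq/x)$ is concave and is at least $\log q$ at $x=1$ and at $x=q+1$.

The second moment matrix of $\tilde\ub=(u_0,\dots,u_q)^\top$ is $\diag(1,\Cov(\ub))$, whose eigenvalues lie in $[1/\phi_0,\phi_0]$. Let $\rb=\tilde\ub\otimes(z_k)_{k\ne j}$ be a generic row of $\Wb_j$. Given $\ub$, it is a centered Gaussian vector, and
\begin{equation}
\label{eq:population}
\EE(r_l^2\mid\ub)\le B,\qquad
\bSigma_j=\EE\big[\tilde\ub\tilde\ub^\top\otimes\bSigma(\ub)_{-j,-j}\big]\succeq\phi_1\EE[\tilde\ub\tilde\ub^\top]\otimes\Ib_{p-1}\succeq\kappa\Ib_d .
\end{equation}
Call a set $T$ of coordinates of $\RR^{pd}$ \emph{admissible} if $|T|\le s_e$ and $T$ meets at most $s_g$ of the groups $0,\dots,q$. For $\gb,\bdelta\in\RR^{pd}$, define
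\[
R(\gb)=\max_{T\text{ admissible}}\|\gb_T\|_2,\qquad
N(\bdelta)=\frac{\|\bdelta\|_1}{\sqrt{s_e}}+\frac{\|\bdelta\|_{1,2}}{\sqrt{s_g}} .
\]

\begin{lemma}
\label{lem:threshold}
For all $\gb,\bdelta\in\RR^{pd}$, we have $\gb^\top\bdelta\le R(\gb)\{N(\bdelta)+\|\bdelta\|_2\}$.
\end{lemma}

\begin{proof}
Write $R=R(\gb)$. Let $\xb$ keep the entries of $\gb$ that exceed $R/\sqrt{s_e}$ in absolute value, and let $\xb'$ keep the $s_g$ groups of $\xb$ with the largest Euclidean norms. Then $\xb'$ has fewer than $s_e$ nonzero entries, since any $s_e$ of them would form an admissible set $T$ with $\|\gb_T\|_2>R$. So the support of $\xb'$ is admissible and $\|\xb'\|_2\le R$. Each discarded group of $\xb$ is no larger than any of the $s_g$ kept ones, so its norm is at most $R/\sqrt{s_g}$. Thus
\[
\|\gb-\xb\|_\infty\le R/\sqrt{s_e},\qquad \|\xb-\xb'\|_{\infty,2}\le R/\sqrt{s_g},\qquad \|\xb'\|_2\le R .
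\]
Apply H\"older's inequality to these three parts of $\gb$.
\end{proof}

\begin{lemma}
\label{lem:chernoff}
Let $Q=\zb^\top\mathbf G(\ub)\zb$ for a measurable matrix function $\mathbf G$, and let $Q_1,\dots,Q_n$ be its values on the sample. Put $v(\ub)=\EE(Q^2\mid\ub)$. If $K,t>0$ satisfy $\EE v(\ub)\le K^2$ and $v(\ub)\le K^2n/t$ almost surely, then
\[
\PP\Big(\Big|\frac1n\sum_{i=1}^nQ_i-\EE Q\Big|>5K\sqrt{t/n}\Big)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Given $\ub$, diagonalize the form as $Q=\mu+\sum_k\nu_k(\eta_k^2-1)$, with independent standard normal $\eta_k$. Here $\mu=\EE(Q\mid\ub)$ and $v=\mu^2+2\sum_k\nu_k^2$. Let $x=\pm\sqrt{t/n}/(4K)$, so that $|x|\sqrt v\le1/4$. For $|y|\le1/4$ we have $\log\EE e^{y(\eta_1^2-1)}=-y-\frac12\log(1-2y)\le2y^2$. Hence
\[
\EE(e^{xQ}\mid\ub)\le e^{x\mu+x^2v}\le1+x\mu+3x^2v .
\]
The last step uses $|x\mu+x^2v|\le\frac54|x|\sqrt v$ and $e^y\le1+y+y^2$ for $|y|\le1$. Averaging over $\ub$ gives $\EE e^{x(Q-\EE Q)}\le e^{3x^2K^2}$. By Markov's inequality, each tail has probability at most $\exp(-5t/4+3t/16)\le e^{-t}$.
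\end{proof}

From now on, $\gb\in\RR^{pd}$ is the score, with blocks $\gb_j=\Wb_j^\top\beps_j/n$.

\begin{lemma}
\label{lem:event}
There is a constant $C_*$, depending only on $\phi_0,\phi_1,\phi_2,M$, such that if $16M^2s_e^2L\le n$, the following hold together with probability at least $1-18/(pq)$:
\begin{enumerate}
\item[(a)] $\|\hbSigma_j-\bSigma_j\|_{\max}\le C_*\sqrt{L/n}$ for all $j$;
\item[(b)] for all $j$ and $l$, some $\bxi\in\RR^n$ satisfies $\|\Wb_j^\top\bxi/n-\eb_l\|_\infty\le C_*\sqrt{L/n}$;
\item[(c)] $R(\gb)\le C_*\sqrt{\psi/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:chernoff} three times. In (a) and (b) we take $t=4L\le n$ and a union bound over the $pd^2\le4(pq)^3$ triples $(j,k,l)\in[p]\times[d]^2$. Each of these two parts then fails with probability at most $8/(pq)$. Both use $\EE X^2Y^2\le3\,\EE X^2\,\EE Y^2$ for centered jointly Gaussian $X$ and $Y$.

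(a) Take $Q=r_kr_l$. By \eqref{eq:population}, $v(\ub)\le3B^2$, so the lemma applies with $K^2=3B^2$.

(b) Let $\zeta=\rb^\top\bSigma_j^{-1}\eb_l$ and $\tau=\{\EE(\zeta^2\mid\ub)\}^{1/2}$. Then $\EE(\rb\zeta)=\eb_l$ and $\EE\tau^2=(\bSigma_j^{-1})_{ll}\le1/\kappa$. Define
\[
\xi=\zeta\,\mathbf 1\{\tau\le\tau_0\},\qquad \tau_0=\sqrt{n/(\kappa t)},
\]
and let $\bxi$ collect the $n$ sample values of $\xi$. The indicator depends only on $\ub$, so $Q=r_k\xi$ has the form required in Lemma~\ref{lem:chernoff}. Also $v(\ub)\le3B\min(\tau^2,\tau_0^2)$, so the lemma applies with $K^2=3B/\kappa$. By the conditional Cauchy--Schwarz inequality, the bias from truncation is
\[
|\EE Q-(\eb_l)_k|\le\sqrt B\,\EE\big[\tau\mathbf 1\{\tau>\tau_0\}\big]\le\frac{\sqrt B}{\kappa\tau_0}\le K\sqrt{t/n}.
\]
Thus $\|\Wb_j^\top\bxi/n-\eb_l\|_\infty\le6K\sqrt{t/n}$.

(c) Fix a unit vector $\ab\in\RR^{pd}$ with admissible support. Let $\Ab(\ub)$ be the $p\times p$ matrix with zero diagonal and off-diagonal entries $\sum_{h=0}^qa_{jkh}u_h$. Then $\gb^\top\ab$ is the sample mean of
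\[
Q=\beps^\top\Ab(\ub)\zb=\bm\eta^\top\mathbf F\bm\eta,\qquad
\mathbf F=\bOmega(\ub)^{1/2}\bLambda^{-1}\Ab(\ub)\bSigma(\ub)^{1/2},
\]
where $\bm\eta=\bOmega(\ub)^{1/2}\zb$ is standard normal given $\ub$. We have $\EE(Q\mid\ub)=\operatorname{tr}\{\bLambda^{-1}\Ab(\ub)\}=0$. Since $\sigma^{jj}\ge1/\phi_2$, it follows that
\[
v(\ub)\le2\|\mathbf F\|_F^2\le\frac{2\phi_2^3}{\phi_1}\|\Ab(\ub)\|_F^2 .
\]
Assumption~\ref{as:1} gives $\EE\|\Ab(\ub)\|_F^2\le\phi_0$. As $\ab$ meets at most $s_g$ groups, the Cauchy--Schwarz inequality gives $\|\Ab(\ub)\|_F^2\le M^2s_g\le n/(4\psi)$. So Lemma~\ref{lem:chernoff} applies with $t=4\psi$ and $K^2=2\phi_0\phi_2^3/\phi_1$.

For each nonempty admissible $T$, choose a $1/2$-net of the unit sphere of $\RR^T$. By the usual comparison of volumes, $5^{s_e}$ points suffice. Then $R(\gb)\le2\max_{\ab}\gb^\top\ab$, where $\ab$ runs over all the net points. An admissible set is obtained by choosing $s_g$ groups, and then at most $s_e$ of their at most $s_ep^2$ coordinates. Since $\sum_{i\le k}\binom mi\le(em/k)^k$ for $1\le k\le m$, the number of net points is at most
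\[
(2eq/s_g)^{s_g}(ep^2)^{s_e}5^{s_e}\le(eq/s_g)^{s_g}(10ep^2)^{s_e}\le e^{3\psi}.
\]
Hence $R(\gb)\le10K\sqrt{t/n}$, except with probability $2e^{-\psi}\le2/(pq)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $C_0=2C_*$, $\bdelta=\hbbeta-\bbeta$ and $\lambda=\sqrt{s_e}\lambda_e=\sqrt{s_g}\lambda_g$. Then
\begin{equation}
\label{eq:lambda}
2C_*\sqrt{\psi/n}\le\lambda\le C_\lambda\sqrt{8s_eL/n}.
\end{equation}
Choose $c$ so small that $s_e^2L\le cn$ implies
\[
16M^2s_e^2L\le n,\qquad 121C_*s_e\sqrt{L/n}\le\kappa/2,\qquad \alpha+\gamma\le1/2 .
\]
In part (ii) these inequalities hold for all large $n$.

\paragraph{The decomposition.}
Substituting \eqref{eq:regression} in \eqref{eq:sage} gives $\sqrt n(\hbbeta_j^u-\bbeta_j)=\bDelta_j+w_j$ with
\[
\bDelta_j=\sqrt n(\Ib_d-\hMb_j^\top\hbSigma_j)\bdelta_j,\qquad w_j=\hMb_j^\top\Wb_j^\top\beps_j/\sqrt n .
\]
Because $\hMb_j$ is a function of $\Wb_j$, \eqref{eq:regression} gives the conditional law of $w_j$.

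Suppose the programs \eqref{eq:program} are feasible, and let $\fb=\hbSigma_j\hmb_{jl}-\eb_l=\Vb_j\Db_j\hat\btheta_{jl}-\eb_l$. Then $\|\fb-H_\alpha(\fb)\|_\infty\le\alpha$ and $\|H_\alpha(\fb)\|_{\infty,2}\le\gamma$. Since $(\bDelta_j)_l=-\sqrt n\,\fb^\top\bdelta_j$,
\begin{equation}
\label{eq:remainder}
\|\bDelta_j\|_\infty\le\sqrt n\,(\alpha\|\bdelta_j\|_1+\gamma\|\bdelta_j\|_{1,2})\le C_\alpha\sqrt{s_eL}\,N(\bdelta).
\end{equation}
Also $|f_l|\le\alpha+\gamma\le1/2$. Writing $\hat v_{jl}=\hmb_{jl}^\top\hbSigma_j\hmb_{jl}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:variance}
1/4\le(\eb_l^\top\hbSigma_j\hmb_{jl})^2\le(\hbSigma_j)_{ll}\,\hat v_{jl}.
\end{equation}

\paragraph{The basic inequality.}
The triangle and Cauchy--Schwarz inequalities, applied on the support of $\bbeta$ and on its nonzero groups, give
\begin{align*}
\|\bbeta\|_1-\|\hbbeta\|_1&\le2\sqrt{s_e}\|\bdelta\|_2-\|\bdelta\|_1,\\
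\sum_{h=1}^q\big(\|\bbeta_{(h)}\|_2-\|\hbbeta_{(h)}\|_2\big)&\le2\sqrt{s_g}\|\bdelta\|_2-\sum_{h=1}^q\|\bdelta_{(h)}\|_2\le3\sqrt{s_g}\|\bdelta\|_2-\|\bdelta\|_{1,2}.
\end{align*}
Comparing the objective in \eqref{eq:estimator} at $\hbbeta$ and at $\bbeta$, we obtain
\begin{equation}
\label{eq:basic}
\frac12\sum_{j=1}^p\bdelta_j^\top\hbSigma_j\bdelta_j+\lambda N(\bdelta)\le\gb^\top\bdelta+5\lambda\|\bdelta\|_2 .
\end{equation}

\paragraph{Part (i).}
Work on the event of Lemma~\ref{lem:event}. The matrices $\Vb_j\Db_j$ and $\Wb_j^\top$ have the same column space. By (b), some $\btheta$ therefore has $\|\Vb_j\Db_j\btheta-\eb_l\|_\infty\le\alpha$, and so every program is feasible.

By (c) and \eqref{eq:lambda}, $R(\gb)\le\lambda/2$. Lemma~\ref{lem:threshold} turns \eqref{eq:basic} into
\[
\sum_{j=1}^p\bdelta_j^\top\hbSigma_j\bdelta_j+\lambda N(\bdelta)\le11\lambda\|\bdelta\|_2 .
\]
In particular $N(\bdelta)\le11\|\bdelta\|_2$, and so $\|\bdelta\|_1^2\le121s_e\|\bdelta\|_2^2$. By (a) and \eqref{eq:population},
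\[
\sum_{j=1}^p\bdelta_j^\top\hbSigma_j\bdelta_j\ge\kappa\|\bdelta\|_2^2-C_*\sqrt{L/n}\,\|\bdelta\|_1^2\ge\frac\kappa2\|\bdelta\|_2^2 .
\]
The last two displays give $\|\bdelta\|_2\le22\lambda/\kappa$ and $N(\bdelta)\le242\lambda/\kappa$. Now \eqref{eq:lambda} and \eqref{eq:remainder} prove (i), with $C=685\,C_\lambda C_\alpha/\kappa$.

\paragraph{Part (ii).}
Given $\Wb_j$, the variable $\sqrt{\sigma^{jj}/\hat v_{jl}}\,(w_j)_l$ is exactly standard normal whenever $\hat v_{jl}>0$. Also $\sigma^{jj}\le1/\phi_1$. By Slutsky's lemma it is enough to show that
\begin{equation}
\label{eq:goal}
\PP\{\hat v_{jl}\ge1/(8B)\}\to1\qquad\text{and}\qquad\|\bDelta_j\|_\infty=O_P(s_eL/\sqrt n).
\end{equation}
Passing to subsequences, we may assume that either $pq\to\infty$ or $(p,q)$ is fixed.

If $pq\to\infty$, the event of Lemma~\ref{lem:event} has probability tending to one. On it, $(\hbSigma_j)_{ll}\le B+\kappa\le2B$ by (a). So \eqref{eq:goal} follows from \eqref{eq:variance} and part (i).

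If $(p,q)$ is fixed, Chebyshev's inequality gives $\max_j\|\hbSigma_j-\bSigma_j\|_F=O_P(n^{-1/2})$ and $\|\gb\|_2=O_P(n^{-1/2})=O_P(\lambda)$. With probability tending to one, every $\hbSigma_j$ then satisfies $\hbSigma_j\succeq(\kappa/2)\Ib_d$ and has diagonal entries at most $2B$. In that case $\Vb_j\Db_j$ is invertible, so the programs are feasible, and \eqref{eq:basic} gives
\[
\frac\kappa4\|\bdelta\|_2^2+\lambda N(\bdelta)\le(\|\gb\|_2+5\lambda)\|\bdelta\|_2 .
\]
Hence $\|\bdelta\|_2$ and $N(\bdelta)$ are $O_P(\lambda)$, and \eqref{eq:goal} follows from \eqref{eq:lambda}--\eqref{eq:variance}. \qed

\section{A Remark on Assumption~\ref{as:2}}
\label{sec:remark}

This section is not part of the proof. It shows that if only the unconditional covariance of $\zb$ had bounded eigenvalues, the program \eqref{eq:program} could fail to have a solution.

Let $q=1$ and $p=n+3$, and let $u_1$ be a uniform random sign. Given $u_1$, let the $z_k$ have unit variances, let $z_1$ and $z_2$ have correlation $\rho u_1$ with $0<\rho<1$, and let all other correlations vanish. Then $\bOmega(\ub)$ is affine in $u_1$ with constant diagonal, $(s_e,s_g)=(2,1)$, and the unconditional covariance of $\zb$ is $\Ib_p$.

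Take $j=3$ and let $l$ index the column $\zb_1$. For large $n$, feasibility requires some $\bxi$ with $\|\Wb_3^\top\bxi/n-\eb_l\|_\infty\le\alpha+\gamma\le1/4$. The square matrix $\mathbf Z=[\zb_4,\dots,\zb_p]$ is almost surely invertible, so $\|\bxi/n\|_2\le\sqrt n\|\mathbf Z^{-1}\|_{\rm op}/4$. The columns $\zb_1$ and $\ub_1\odot\zb_2$ then force
\[
1/2\le(\zb_1-\ub_1\odot\zb_2)^\top\bxi/n\le\|\zb_1-\ub_1\odot\zb_2\|_2\,\sqrt n\,\|\mathbf Z^{-1}\|_{\rm op}/4 .
\]
The entries of $\zb_1-\ub_1\odot\zb_2$ have law $\cN(0,2-2\rho)$, and the law of $\mathbf Z$ does not depend on $\rho$. If $\rho=\rho_n$ tends to one fast enough, the program is therefore infeasible with probability tending to one.

\end{document}
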